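# DOUBLY EXPONENTIAL CONVERGENCE TIMES FOR PAYOFF-BASED DYNAMICS IN CONGESTION GAMES AND WEAKLY ACYCLIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marden, Young, Arslan, and Shamma proved that their simple and sample experimentation dynamics learn a pure Nash equilibrium in every weakly acyclic game, and they left the rate of convergence open. We prove lower bounds that are doubly exponential in the number $n$ of players. We first construct a congestion game with linear costs and two routes per driver in which the optimal routing is a dominant strategy equilibrium. Under marginal cost tolls this routing remains the only pure equilibrium. Nevertheless, from a random start, the better reply process with inertia is then likely to stay a constant factor above the optimal congestion for $2^{2^{\Omega(n)}}$ steps, unless its revision probability is exponentially small. The same holds for sample experimentation with long exploration phases. We then show that in weakly acyclic games with two actions per player, simple experimentation needs $n^{(2+o(1))2^n}$ stages in the worst case, under the best common deterministic schedule of exploration rates. The constant $2$ in this exponent is exact.

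**Key words.** learning in games, convergence rates, congestion games, weakly acyclic games, tolls

**AMS subject classifications.** 91A26, 91A10, 68Q25

## 1. Introduction

A game theoretic design for a multiagent system has two parts. Utilities are shaped so that the desired behavior is an equilibrium, and agents are given a learning rule that finds an equilibrium. Marden, Young, Arslan, and Shamma [6] supplied both parts for agents who observe only their own payoffs. Their experimentation dynamics work in every weakly acyclic game, and their tolls make the optimum of a congestion game an equilibrium. These guarantees are asymptotic, and [6, section 6] poses the problem of convergence rates.

In a congestion game one might expect the number of action profiles to limit the time needed, since every unilateral improvement raises a potential. In sample experimentation, however, several players can revise at once, and this can lower the potential. We show that these coincidences can restart an exponentially long improvement path again and again. The result is a doubly exponential delay in a game with linear costs and a description of polynomial size. The delay is caused entirely by the tolls: without them, and with a fixed revision probability, the same drivers reach the optimum in $O(\log n)$ steps. The bound applies to every process in which players make only better replies and do not avoid simultaneous revisions, whatever their memory and information.

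Exponentially long improvement paths are well known in congestion games [1, 3] and in local Max-Cut. We use the Max-Cut construction of Michel and Scott [7] as a component. For better replies made independently with a constant probability, the closest lower bound we know is that of Penna and Viennot [8], which is singly exponential in $n$. Gao, Ma, Başar, and Birge [4, Proposition 1] give an upper bound for the best reply process with inertia [9] that is exponential in the length of the improvement paths. We show that the two exponentials can occur together. Anagnostides, Panageas, Patris, and Sandholm [2] prove doubly exponential lower bounds in potential games for follow-the-leader rules. Those rules respond to payoffs accumulated over the whole past, whereas every move here improves on the current profile.

In potential games, a small enough revision or exploration rate restores a singly exponential bound. Our second result shows that simple experimentation has no such remedy in weakly acyclic games, even if its exploration rate varies over time and is chosen with knowledge of the game. The example is a "combination lock," a standard source of long hitting times (see, e.g., [5]). The new step is to show that errors of experimentation give no shortcut under any schedule. This yields a sharp exponent.

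Section 2 fixes notation and recalls the dynamics. Section 3 treats congestion games with tolls, and section 4 treats weakly acyclic games. Section 5 discusses the scope of the results. An appendix verifies the version of the construction of [7] that we need.

## 2. Background

### 2.1. Games with two actions

There are $n$ players, each with action set $\{0,1\}$ and a utility $U_i:\{0,1\}^n\to\mathbb R$. A player is *unsatisfied* at a profile if changing his action alone strictly raises his utility. Such a change is a *better reply*. A *pure Nash equilibrium* is a profile with no unsatisfied player.

A game is *weakly acyclic* if from every profile some sequence of better replies, made one at a time, leads to a pure Nash equilibrium. It is a *potential game* if there is a function on profiles that changes by the same amount as the mover's utility under every unilateral change.

### 2.2. Congestion games and tolls

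In a congestion game, each action of a driver is a *route*, that is, a set of road segments. If $\sigma_r(a)$ drivers use segment $r$, each of them pays $c_r(\sigma_r(a))$ for it. A driver's utility is minus his total payment. The total congestion is
$$T(a)=\sum_r \sigma_r(a)\,c_r(\sigma_r(a)).$$
The marginal cost tolls of [6, Proposition 4.1] add the charge
$$t_r(k)=(k-1)[c_r(k)-c_r(k-1)]. \tag{2.1}$$
Since $c_r(k)+t_r(k)=kc_r(k)-(k-1)c_r(k-1)$, the function $-T$ is a potential for the game with tolls.

### 2.3. The dynamics

In both dynamics below, player $i$ keeps a *baseline action* $b_i$. We take the initial baseline profile $b(1)$ to be uniformly random.

**Simple experimentation** [6, section 3.2]. Player $i$ also keeps a baseline utility $u_i$, initially $U_i(b(1))$. At stage $t$ he independently plays a uniformly random action with probability $\epsilon_t$, and otherwise plays $b_i$. Let $a(t)$ be the profile played. The player *experiments* if $a_i(t)\ne b_i$, which has probability $\epsilon_t/2$.

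- If he experiments and $U_i(a(t))>u_i$, he replaces $(b_i,u_i)$ by $(a_i(t),U_i(a(t)))$.
- If he experiments and $U_i(a(t))\le u_i$, he changes nothing.
- If he does not experiment, he replaces $u_i$ by $U_i(a(t))$.

In [6] the rate $\epsilon_t$ is constant. We allow any deterministic sequence in $[0,1]$.

**Sample experimentation** [6, section 3.3]. Time is divided into phases of $m$ stages. At each stage, player $i$ independently plays $1-b_i$ with probability $\epsilon$, and otherwise plays $b_i$. At the end of a phase he compares the average payoffs of his two actions, assigning an unplayed action a value below all payoffs. If $1-b_i$ did better by at least $\delta$, he adopts it with probability $1-\omega$. The number $\omega$ is his *inertia*.

Scale utilities into $[-1/2,1/2]$, and let $\alpha>0$ be smaller than every nonzero difference between two payoffs of one player. The convergence results [6, Theorems 3.3 and 3.4] allow any $\omega\in(0,1)$, take $m$ sufficiently large, and require
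$$0<\delta<\alpha,\qquad 0<1-(1-\epsilon)^n<\gamma/4,\qquad\text{where } \gamma:=\min\{\delta,\alpha-\delta\}. \tag{2.2}$$

When all comparisons are correct, each unsatisfied player switches independently with probability $\lambda=1-\omega$. This is the *better reply process with inertia*. Our lower bound covers a wider class. Call a random sequence of profiles $b(1),b(2),\dots$ *$\lambda$-responsive* if, at each step,

- only players who are unsatisfied at the current profile change action; and
- given the past, each unsatisfied player switches with probability at least $\lambda$, and any two unsatisfied players both switch with probability at least $\lambda^2$.

## 3. Congestion games with tolls

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is $\beta>0$ with the following property. For all sufficiently large $n$, there are an $n$-driver congestion game and a profile $a^*$ satisfying (a)–(c) below. Each driver has two routes, each segment is available to at most two drivers, and $c_r(k)=\mu_rk$ with nonnegative integer slopes $\mu_r\le 2^{O(n)}$.*

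(a) *Without tolls, $a_i^*$ is strictly dominant for every driver $i$. Hence every $\lambda$-responsive process is at $a^*$ after $k$ steps with probability at least $1-n(1-\lambda)^k$.*

(b) *With the tolls (2.1), $a^*$ is the unique pure Nash equilibrium. It is also the unique minimizer of $T$.*

(c) *With the tolls (2.1), every $\lambda$-responsive process with $\lambda\ge2^{-\beta n}$ and a uniformly random start satisfies, with probability at least $1-\eta$,*
$$T(b(k))\ge(1+\beta)\,T(a^*)\qquad\text{for all } k\le 2^{2^{\beta n}}. \tag{3.1}$$

Subsections 3.1–3.3 prove this theorem. Subsection 3.4 applies it to sample experimentation and gives upper bounds.

### 3.1. A quadratic potential

The first ingredient is a counter, essentially that of [7, Theorem 2.1]. Its properties are proved in the appendix.

**Claim 3.1.** *Let $h\ge1$ and $\ell=7h+1$. There is a quadratic polynomial $f$ on $\{0,1\}^\ell$, with integer coefficients of size $2^{O(h)}$, such that:*

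(a) *Changing one coordinate changes $f$ by at least $6$ and at most $78\cdot7^h$ in absolute value.*

(b) *The all-ones point $\mathbf 1$ is the only point at which no such change increases $f$.*

(c) *Starting from $\mathbf 0$, exactly one such change increases $f$ at each step, until $\mathbf 1$ is reached. Along this path, $x_1$ changes $3^h$ times and $x_\ell$ changes only at the last step.*

We call the path in (c) the *counting path*, and write $y=x_1$ and $|x|=\sum_i x_i$.

We add nine binary variables. A switch $s$ lets the counter run. Two variables $e_1,e_2$ hold the switch on, and a detector $d$ turns them on when the counter is at $\mathbf 0$. Whenever $y=0$, two variables $v_1,v_2$ each have a small incentive to move, provided the other does not. If both move, the potential drops by a large amount, and a variable $z$ can use this drop to turn the switch off. The counter must then return all the way to $\mathbf 0$. Finally, $o_1,o_2$ withhold a large gain in potential until the counter finishes.

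Set $K=100\cdot7^h$ and $M=\ell K$, so that $K|x|\le M$. Define
$$\begin{aligned}
\Psi&=8e_1(d+e_2)+(e_1+e_2)(6s-7-16z)-s(2+9d)+z(34v_1+34v_2-35)-35v_1v_2,\\
\Phi_0&=f(x)-K(1-s+d)|x|+d+(1-2y)(v_1+v_2)+o_1(2x_\ell+2s-3)+M\Psi,\\
\Phi&=\Phi_0+\Lambda\, o_2(2o_1-1).
\end{aligned}$$
Here $\Lambda$ is four times the sum of the absolute values of the coefficients of $\Phi_0$. Thus $\Phi$ is a quadratic polynomial in $7h+10$ variables, $|\Phi_0|\le\Lambda/4$, and $M\le\Lambda\le 2^{O(h)}$.

Regard each variable as a player with utility $\Phi$. The table lists each variable's gain from taking the value $1$ instead of $0$. The corresponding gain in $f$ is denoted by $\Delta_if$.

| Variable | Gain |
|---|---|
| $x_i$ | $\Delta_if-K(1-s+d)$, plus a term of absolute value at most $4$ |
| $d$ | $1-K\lvert x\rvert+M(8e_1-9s)$ |
| $e_1$ | $M(8d+8e_2+6s-7-16z)$ |
| $e_2$ | $M(8e_1+6s-7-16z)$ |
| $s$ | $K\lvert x\rvert+2o_1+M(6e_1+6e_2-2-9d)$ |
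| $z$ | $M(34v_1+34v_2-35-16e_1-16e_2)$ |
| $v_j$ | $1-2y+M(34z-35v_{3-j})$ |
| $o_1$ | $2x_\ell+2s-3+2\Lambda o_2$ |
| $o_2$ | $\Lambda(2o_1-1)$ |

No gain is ever zero, and the signs give the following rules.

- **(R1)** If $(s,d)=(1,0)$, each $x_i$ prefers the value with larger $f$. Otherwise each $x_i$ prefers $0$.
- **(R2)** $d$ prefers $1$ if and only if $s=0$ and either $x=\mathbf 0$ or $e_1=1$.
- **(R3)** $e_1$ prefers $1$ if and only if $z=0$ and $d+e_2\ge1$. Similarly, $e_2$ prefers $1$ if and only if $z=0$ and $e_1=1$.
- **(R4)** $s$ prefers $1$ if and only if $e_1+e_2\ge1+d$.
- **(R5)** $z$ prefers $1$ if and only if $v_1=v_2=1$.
- **(R6)** $v_j$ prefers $1$ if and only if $v_{3-j}=0$ and either $z=1$ or $y=0$.
- **(R7)** $o_1$ prefers $1$ if and only if $o_2=1$ or $x_\ell=s=1$. The variable $o_2$ prefers to equal $o_1$.

**Claim 3.2.** *There is exactly one state $\xi^*$ with no unsatisfied variable. Every state $\xi$ with $o_2=0$ has $\Phi(\xi)\le\Phi(\xi^*)-\Lambda/2$.*

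*Proof.* A maximizer of $\Phi$ has no unsatisfied variable. Consider any state with that property. Rule (R6) excludes $v_1=v_2=1$, so $z=0$ by (R5). If $s=0$, then (R1)–(R3) give in turn $x=\mathbf0$, $d=1$, $e_1=1$, and $e_2=1$, which contradicts (R4).

Hence $s=1$. Then $d=0$ by (R2), and $x=\mathbf1$ by (R1) and Claim 3.1(b). Rules (R3) and (R4) give $e_1=e_2=1$, rule (R6) gives $v_1=v_2=0$, and (R7) gives $o_1=o_2=1$. This determines the state. Finally, $\Phi(\xi^*)\ge3\Lambda/4$, whereas $\Phi\le\Lambda/4$ when $o_2=0$. □

### 3.2. Restarting the counter

Call a state

- *running* if $(s,d)=(1,0)$ and $x$ lies on the counting path;
- *waiting* if $(s,d)\ne(1,0)$ and $x=\mathbf0$;
- *rewinding* if $s=d=e_1=e_2=0$ and $x\ne\mathbf0$.

A state is *primed* if $s=d=e_1=e_2=o_1=o_2=0$. A *run* is a maximal interval of time during which the state is running. It is *complete* if it reaches $x=\mathbf1$. The next claim shows that no pattern of simultaneous moves lets the counter skip ahead.

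**Claim 3.3.** *Start from a primed state, and at each step let an arbitrary set of unsatisfied variables switch. Then every state is running, waiting, or rewinding. Every run starts at $x=\mathbf0$ and follows the counting path, possibly with pauses. Moreover, $o_1=o_2=0$ until some run is complete.*

*Proof.* A primed state is waiting or rewinding. We check one step from each type of state.

In a rewinding state, (R2)–(R4) show that $d,e_1,e_2,s$ are all satisfied. The next state is therefore rewinding or waiting.

In a waiting state, $x$ remains $\mathbf0$ by (R1). The next state is waiting, or it is running with $x=\mathbf0$.

In a running state, $d$ remains $0$ by (R2). By (R1) and Claim 3.1(c), $x$ stays in place or advances one step along the counting path. If $s$ remains $1$, the next state is running. If $s$ switches, then $e_1=e_2=0$ before the step by (R4), and both remain $0$ by (R3). The next state is then rewinding or waiting.

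Among these three types of state, $x_\ell=s=1$ holds only in running states with $x=\mathbf1$. The last assertion now follows from (R7). □

**Claim 3.4.** *Consider a $\lambda$-responsive process started from a primed state. Given the past at the start of a run, the probability that the run is complete is at most $(1-\lambda^7)^{\lfloor3^h/6\rfloor}$.*

*Proof.* We make three observations about a running state. All probabilities are conditional on the past.

1. Suppose $z=1$. By (R3), the next state has $e_1=e_2=0$ with probability at least $\lambda^2$. If that state is still running, $s$ is unsatisfied by (R4). So the run ends within two steps with probability at least $\lambda^3$.
2. Suppose $v_1=v_2=1$. By (R5) and observation 1, the run ends within three steps with probability at least $\lambda^4$.
3. Suppose $v_1=v_2=z=y=0$. By (R6), both $v_1$ and $v_2$ are unsatisfied. By observation 2, the run ends within four steps with probability at least $\lambda^6$.

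Now take any running state with $y=1$. We show that, with probability at least $\lambda^7$, the run contains at most four further changes of $y$. If $z=1$ or $v_1=v_2=1$, this follows from the first two observations.

Otherwise $z=0$, at most one $v_j$ equals $1$, and all three of these variables prefer $0$. With probability at least $\lambda$, the next state has $v_1=v_2=z=0$. These values persist up to and including the first state with $y=0$. If the run contains no such state, there is nothing more to prove. If it does, observation 3 applies there. With conditional probability at least $\lambda^6$, the run then contains at most three more changes of $y$.

The variable $y$ equals $1$ after every odd-numbered change in a run. Apply the preceding bound at the 1st, 7th, 13th, … changes. The run contains $6j$ or more changes with probability at most $(1-\lambda^7)^j$. A complete run contains $3^h$ changes. □

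### 3.3. Realization by tolls

Encoding pairwise interactions by shared segments is standard; compare the threshold games of [1]. The last step of the following construction adds segments that are neutral under tolls but create dominant routes without them.

**Claim 3.5.** *Let $P(a_1,\dots,a_{n-1})$ be a multilinear polynomial of degree at most two, with integer coefficients whose absolute values sum to $S$. There is an $n$-driver congestion game with routes labeled $0$ and $1$, linear costs with nonnegative integer slopes, and at most two possible users per segment, such that:*

- *$T(a)=\mathrm{const}-2P(a_1,\dots,a_{n-1})-a_n$;*
- *without tolls, route $1$ is strictly dominant for every driver;*
- *the slopes sum to $O(S+n)$, and hence $T=O(S+n)$.*

*Proof.* A segment with slope $\mu$ and $k$ users contributes $\mu k^2$ to $T$. For each monomial $\kappa a_ia_j$ of $P$, create a segment with slope $|\kappa|$. Put it on route $1$ of driver $i$. Also put it on route $1$ of driver $j$ if $\kappa<0$, and on route $0$ of driver $j$ if $\kappa>0$. In both cases it contributes $-2\kappa a_ia_j$ plus an affine function.

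At this point $T+2P$ is affine with integer coefficients. Cancel the coefficient of each $a_i$ with a private segment on the appropriate route of driver $i$. The slopes used so far sum to $O(S)$.

For $i<n$, let $B_i$ be one more than twice the sum of the slopes now on the routes of driver $i$. Add a segment with slope $B_i$ to his route $1$ and to both routes of driver $n$. Add a private segment with slope $3B_i$ to his route $0$. Together these contribute the constant
$$B_i(1+a_i)^2+3B_i(1-a_i)=4B_i$$
to $T$. Without tolls, route $1$ costs driver $i$ at most $3B_i-1$, and route $0$ costs at least $3B_i$. Finally, add a private segment with slope $1$ to route $0$ of driver $n$. □

*Proof of Theorem 3.1.* Choose $R$ with $(63/64)^R\le\eta/2$, and let $h$ be the largest integer with $R(7h+10)\le n-1$. Relabel the values of the variables of $\Phi$ so that $\xi^*$ is the all-ones state. This multiplies the sum of the absolute coefficients by at most four. We keep the original labels when referring to individual variables such as $o_2$.

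Let $P$ be the sum of $R$ copies of $\Phi$ on disjoint variables, plus $a_i$ for each unused index $i<n$. Apply Claim 3.5, and put $a^*=\mathbf1$. For large $n$, the slopes and $T$ are at most $CR\Lambda$, where $C$ is an absolute constant.

Part (a) follows from Claim 3.5. With tolls, $-T$ is a potential, so the drivers in each copy obey (R1)–(R7), and all other drivers prefer route $1$. Part (b) follows from Claim 3.2.

For part (c), set $\beta=\min\{1/(80R),\,1/(CR)\}$. The copies are initially primed independently, each with probability $1/64$. With probability at least $1-\eta/2$, some copy is primed. Fix the first such copy. For large $n$,
$$\lfloor3^h/6\rfloor\ge2^h\ge2^{n/(8R)}\ge2^{10\beta n}.$$
At most $2^{2^{\beta n}}$ runs start within the horizon of (3.1). By Claim 3.4 and $\lambda\ge2^{-\beta n}$, the probability that one of them is complete is at most
$$2^{2^{\beta n}}\exp(-2^{3\beta n}),$$
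which is less than $\eta/2$ for large $n$. If none is complete, Claim 3.3 gives $o_2=0$ in this copy throughout the horizon. Claim 3.2 then gives $T(b(k))-T(a^*)\ge\Lambda\ge\beta T(a^*)$. □

### 3.4. Sample experimentation dynamics

**Theorem 3.2.** *For sufficiently large $n$, let all drivers use sample experimentation in the tolled game of Theorem 3.1, with utilities scaled into $[-1/2,1/2]$. Suppose that payoffs are observed exactly, that (2.2) holds, and that*
$$\omega\le1-2^{-\beta n},\qquad m\ge \frac{32\cdot2^{\beta n}}{\epsilon\gamma^2}.$$
*Then, with probability at least $1-2\eta$, the baselines of successive phases satisfy (3.1). If payoffs carry i.i.d. zero mean noise, the same conclusion holds for all sufficiently large $m$.*

*Proof.* Fix a phase with baseline $b$, a driver $i$, and an action $a_i$. By a Chernoff bound, this action is played fewer than $\epsilon m/2$ times with probability at most $e^{-\epsilon m/8}$.

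Given the driver's own choices, his payoffs from $a_i$ are i.i.d. By (2.2), their mean is within $\gamma/4$ of $U_i(a_i,b_{-i})$. If there are at least $\epsilon m/2$ of them, Hoeffding's inequality shows that their average differs from this mean by $\gamma/4$ or more with probability at most $2e^{-\epsilon\gamma^2m/16}$.

Thus, except with probability $6ne^{-\epsilon\gamma^2m/16}$, every driver estimates his gain from switching with error less than $\gamma$. The true gain is either greater than $\alpha$ or at most $0$. So the estimate reaches $\delta$ exactly for the unsatisfied drivers.

Couple the baselines with the better reply process with inertia by using the same revision coins. The two processes separate within the horizon with probability at most
$$2^{2^{\beta n}}\cdot6n\exp(-2\cdot2^{\beta n})\le\eta.$$
Now apply Theorem 3.1(c). With noise, the weak law of large numbers replaces Hoeffding's inequality, and the error probability per phase still tends to zero as $m\to\infty$. □

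The next result shows that the delay cannot be more than doubly exponential for fixed inertia. It also shows that some restriction of the form $\lambda\ge2^{-O(n)}$ is needed in Theorem 3.1.

**Proposition 3.3.** *In an $n$-player potential game with two actions per player, the better reply process with inertia $1-\lambda\in(0,1)$ reaches a pure Nash equilibrium in expected time at most $2^n[\lambda(1-\lambda)^{n-1}]^{-2^n}$. If $\lambda\le1/(n2^{n+1})$, the expected time is at most $2^{n+1}/\lambda$.*

*Proof.* From every profile, a better reply path of length less than $2^n$ leads to an equilibrium. Each of its steps is taken with probability at least $\lambda(1-\lambda)^{n-1}$. This gives the first bound.

For the second, condition on a change of profile and on the lowest-numbered player who switches. Another player also switches with probability at most $n\lambda\le2^{-n-1}$. Hence, with probability at least $1/2$, none of the next $2^n$ changes involves two players. In that case an equilibrium is reached, because unilateral changes raise the potential. The expected number of changes is therefore at most $2^{n+1}$, and the expected wait for each is at most $1/\lambda$. □

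## 4. Simple experimentation in weakly acyclic games

Throughout this section, $N=2^n$ and payoffs are observed exactly.

**Theorem 4.1.** *For all sufficiently large $n$, there are an $n$-player weakly acyclic game, with two actions per player and payoffs in $\{-1,0,1\}$, and a number $H=n^{(1-o(1))N}$ with the following property. For every deterministic schedule $(\epsilon_t)$ common to the players and every $t\ge1$, simple experimentation satisfies*
$$\Pr[a(t)\text{ is a Nash equilibrium}]\le\frac{120}{n}+\frac{nt}{H^2}.$$
*For a constant rate $\epsilon>0$, this probability is also at most $120/n+8/(\epsilon H)$.*

**Theorem 4.2.** *Let $Q=Nn^{N+1}$ and $\epsilon=2/(n^2Q)$. In every $n$-player weakly acyclic game with two actions per player, simple experimentation with rate $\epsilon$ plays a Nash equilibrium with probability $1-O(1/n)$ at each stage $t\ge4nQ^2+2$. In potential games, the same holds with $Q=n^2N$.*

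Fix any target probability $p\in(0,1)$. In the worst case over weakly acyclic games with two actions per player, the exploration rate in [6, Theorem 3.2] must therefore be as small as $n^{-(1+o(1))2^n}$. The number of stages needed under the best schedule is $n^{(2+o(1))2^n}$.

We describe the game, establish three claims, and then prove both theorems.

List the profiles in reflected Gray code order, $g_k=k\oplus\lfloor k/2\rfloor$ for $0\le k<N$. Player $i$ controls the $i$th least significant digit. Changing digit $i$ of $g_k$ complements the lowest $i$ binary digits of $k$. In particular, it increases the index exactly when digit $i$ of $k$ is $0$.

Direct each edge $\{g_k,g_{k-1}\}$ of the cube toward $g_{k-1}$. Leave the other edges at $g_0=\mathbf0$ undirected. Direct every remaining edge toward its endpoint of larger index.

Set $U_i(a)=0$ if $a_i=0$. If $a_i=1$, set $U_i(a)$ equal to $1$, $-1$, or $0$ according as the edge at $a$ in coordinate $i$ points toward $a$, points away from $a$, or is undirected. The better replies are exactly the directed edges. The game is therefore weakly acyclic, and $\mathbf0$ is its only pure equilibrium.

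**Claim 4.1.** *For large $n$, there are $H=n^{(1-o(1))N}$ and a function $V$ on profiles such that:*

(a) *$0\le V(b)\le V(\mathbf0)-1\le3/n$ for every $b\ne\mathbf0$;*

(b) *$\sum_{b\to b'}[V(b')-V(b)]\le1/H$ for every $b$, where the sum is over better replies at $b$.*

*Proof.* For $k\ge1$, let $r_k$ be the number of better replies at $g_k$ that increase the index. Each of them increases it by at least two. We have $r_{N-1}=0$, and for $k<N-1$ the number $r_k$ is one less than the number of zeros among the $n$ digits of $k$.

Let $J=\{k\ge1:r_k>0\}$. The positive indices outside $J$ are $N-1$ and the numbers $N-1-2^j$. So $J$ has least element $1$ and greatest element $N-4$, and its consecutive elements differ by at most two. Define
$$H=\prod_{j\in J}r_j,\qquad D_k=\prod_{j\in J,\ j<k}\frac1{r_j}\quad(k\in J),\qquad V(g_k)=\sum_{j\in J,\ j>k}D_j.$$
All $r_k$ are at most $n$, and all but $o(N)$ of them are at least $n/3$. This gives the size of $H$.

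For (a), $V(g_k)$ is nonincreasing in $k$, and $V(g_0)=1+V(g_1)$. Since $r_k\ge n/2$ for $k\le2n$,
$$V(g_1)\le\sum_{j\ge1}(2/n)^j+N(2/n)^{2n}\le3/n.$$

For (b), the sum at $g_k$ is zero if $k\notin J$. If $k\in J$, the move to $g_{k-1}$ contributes $D_k$. If $k$ has a successor $k^+$ in $J$, each of the other $r_k$ moves contributes at most $-D_{k^+}=-D_k/r_k$, so the sum is nonpositive. The remaining case is $k=N-4$, where $r_k=1$ and $D_k=1/H$. □

**Claim 4.2.** *Let $Y$ be the set of players who play $1$ at some stage, and suppose all of them have baseline action $0$. If $|Y|\ge2$ and $Y$ is not a pair of consecutive integers, then some member of $Y$ changes his baseline action.*

*Proof.* Let $g_k$ be the profile played and let $i=\max Y$, so that $2^{i-1}\le k<2^i$. Changing coordinate $i$ gives the index $k'=2^i-1-k<k$. We have $k'\ne0$ because $|Y|\ge2$. Also, $k'=k-1$ only if $k=2^{i-1}$, that is, only if $Y=\{i-1,i\}$. The edge therefore points toward $g_k$, and $U_i(g_k)=1$.

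The baseline utility of player $i$ is a payoff that he received from action $0$, so it equals $0$. He therefore switches. □

Put $\rho_t=\min\{1,n\epsilon_t/2\}$ for $t\ge1$ and $\rho_0=0$. Let $\pi_t=\Pr[b(t)=\mathbf0]$.

**Claim 4.3.** *For large $n$ and all $t\ge1$,*
$$E\,V(b(t+1))-E\,V(b(t))\le-\frac{\rho_t^2}{8}\pi_t+\frac{\rho_t}{H}+\frac{9\rho_t^2+4\rho_{t-1}\rho_t}{n}.$$

*Proof.* Write $\theta=\epsilon_t/2$ and $\rho=\rho_t$. Condition on the state $(b,u)$ at stage $t$. Let $X$ be the set of experimenters and $b'$ the next baseline. Call the state *aligned* if $u_i=U_i(b)$ for every $i$. The initial state is aligned, and so is the state after any stage without experiments. Hence the state at stage $t$ is unaligned with probability at most $\rho_{t-1}$.

Suppose first that $b=\mathbf0$. Consecutive pairs form a fraction $2/n$ of all pairs, and $\Pr[|X|\ge2]$ is increasing in $\theta$. Since $\theta\ge\rho/n$, Claim 4.2 gives
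$$\Pr[b'\ne\mathbf0]\ge\Big(1-\frac2n\Big)\binom n2\Big(\frac\rho n\Big)^2\Big(1-\frac1n\Big)^{n-2}\ge\frac{\rho^2}{8}.$$
By Claim 4.1(a), the expected change in $V$ is at most $-\rho^2/8$.

Now suppose that $b\ne\mathbf0$. Then $V(b')-V(b)\le3/n+I\{b'=\mathbf0\}$. The baseline can change in three ways.

*One experimenter in an aligned state.* He switches exactly when he has a better reply. By Claim 4.1(b), the contribution to the expected change is at most $\theta/H\le\rho/H$.

*One experimenter in an unaligned state.* We have $\Pr[|X|=1]\le\rho$. At most one of the $n$ equally likely experimenters can produce $b'=\mathbf0$. The contribution is at most $4\rho/n$.

*Several experimenters.* We have $\Pr[|X|\ge2]\le\rho^2$. The contribution is thus at most $9\rho^2/n$, provided that
$$\Pr[|X|\ge2,\ b'=\mathbf0]\le6\rho^2/n. \tag{4.1}$$

To prove (4.1), let $S\neq\emptyset$ be the support of $b$. The event requires $S\subseteq X$. If $\theta\le1/n$, its probability is at most $\theta\cdot n\theta=\rho^2/n$. If $\theta>1/n$, then $\rho=1$. In this case we use Claim 4.2, by which the event also requires $|X\setminus S|\le2$. When $|S|\ge n/2$, the probability is at most $2^{-n/2}\le 6/n$. When $n'=n-|S|>n/2$, it is at most
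$$\theta\Pr[\mathrm{Bin}(n',\theta)\le2]=\sum_{j=0}^2\frac{j+1}{n'+1}\Pr[\mathrm{Bin}(n'+1,\theta)=j+1]\le\frac6n.$$
This proves (4.1). Averaging over the state gives the claim. □

*Proof of Theorem 4.1.* Let $W_t=E\,V(b(t))+2\rho_{t-1}^2/n$. By Claim 4.1(a), $\pi_t\le W_t\le\pi_t+5/n$ and $W_1\le4/n$. Claim 4.3 and the inequality $4\rho_{t-1}\rho_t\le2\rho_{t-1}^2+2\rho_t^2$ yield
$$W_{t+1}\le W_t-\frac{\rho_t^2}{8}\Big(W_t-\frac{109}{n}\Big)+\frac{\rho_t}{H}. \tag{4.2}$$
Since $\rho_t/H\le\rho_t^2/n+n/H^2$, it follows that
$$W_{t+1}-\frac{117}{n}\le\Big(1-\frac{\rho_t^2}{8}\Big)\Big(W_t-\frac{117}{n}\Big)+\frac{n}{H^2}.$$
By induction, $\pi_t\le117/n+nt/H^2$. For a constant rate we have $\rho_t=\rho\ge\epsilon$, and induction in (4.2) gives $\pi_t\le109/n+8/(\epsilon H)$.

Finally, if $b(t)\ne\mathbf0$, then $a(t)=\mathbf0$ has probability at most $\theta(1-\theta)^{n-1}\le1/n$, where $\theta=\epsilon_t/2\le1/2$. □

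*Proof of Theorem 4.2.* Let $\theta=\epsilon/2$ and $\tau=4nQ^2$, so that $n\theta=1/(nQ)$. Consider stages $t-\tau-1,\dots,t$. Except with probability
$$2n\theta+2(\tau+2)(n\theta)^2=O(1/n),$$
nobody experiments at the first or last of these stages, and no two experiments occur in the same stage or in consecutive stages. On this event, each experiment is made alone and in an aligned state. It is therefore adopted exactly when it is a better reply.

Among the $\tau$ intermediate stages, the number with exactly one experimenter is binomial with mean at least $2Q$. By Chebyshev's inequality, it is at least $Q$ except with probability $2/Q$. The identities of these experimenters are independent and uniform.

It remains to consider $Q$ steps of the process in which a uniformly random player makes a better reply if he has one. In a weakly acyclic game, each block of $N$ steps reaches an equilibrium with conditional probability at least $n^{-N}$. All $n^{N+1}$ blocks fail with probability at most $e^{-n}$. In a potential game there are fewer than $N$ improvements, so the expected number of steps is at most $nN$. Markov's inequality then bounds the failure probability by $1/n$ when $Q=n^2N$. □

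## 5. Concluding remarks

The guarantees of [6] for simple experimentation, and for sample experimentation with fixed inertia, cannot be strengthened to singly exponential time bounds. For sample experimentation the obstruction already appears in linear congestion games. It is separate from the problem of suboptimal equilibria noted in [6], since the tolled game of Theorem 3.1 has no suboptimal pure equilibrium. Using $-T$ as a common payoff gives the same lower bound for $\lambda$-responsive processes in identical interest games.

The examples have some special features. The congestion game has exponentially large slopes and a few drivers who interact with $\Theta(n)$ others, and Theorem 3.2 concerns phases long enough for accurate comparisons. The game of section 4 has payoff ties. We have not determined whether a doubly exponential delay from a random start persists when every driver shares segments with only a bounded number of others.

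## Appendix. The counter

The construction is that of Michel and Scott [7, section 2], with one variable fewer per level and different weights. We include a proof because we also need uniqueness of the local maximum.

*Proof of Claim 3.1.* We use spins with values $\pm1$. Level $0$ has one spin, and each level $j=1,\dots,h$ has seven spins $q^j_1,\dots,q^j_7$. Let $I_j$ and $O_j$ be the first and last spins of level $j$, so that $I_0=O_0$. Omitting the superscript $j$ inside the sum, put
$$\begin{aligned}
F=7^{h+1}I_h+\sum_{j=1}^h\Big\{&7^j\big[5q_2(q_1+q_3)+3q_4(q_3+q_5)+q_6(q_5+q_7)+I_{j-1}(q_1-q_3+q_5)\big]\\
&+O_{j-1}(q_2-q_4+q_6)\Big\}.
\end{aligned}$$
Let $f(x)=3F(2x-\mathbf1)$, with $x_1$ corresponding to level $0$ and $x_\ell$ to $O_h$.

Define $C_h=1$ and $C_{j-1}=\operatorname{sign}(q^j_1-q^j_3+q^j_5)$. With the other spins fixed, the coefficient of each spin in $F$ is a nonzero integer of absolute value at most $13\cdot7^h$. Its sign, which is the value that the spin prefers, is as follows.

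- $I_j$ prefers $C_j$.
- $q_3,q_5,q_7$ prefer the values of $q_2,q_4,q_6$, respectively.
- $q_2,q_4,q_6$ prefer the common value of their two neighbors in the level when these agree. Otherwise they prefer $O_{j-1},-O_{j-1},O_{j-1}$, respectively.

The bounds on the coefficients prove (a). The rules also show that if all spins in levels $0,\dots,j$ equal $C_j$, then all of them are satisfied.

For (b), we prove the converse by induction on $j$. It is immediate for $j=0$. Suppose that all spins in levels $0,\dots,j$ are satisfied. Then $O_{j-1}=C_{j-1}$ by induction, and in level $j$ we have $q_2=q_3$, $q_4=q_5$, and $q_6=q_7$.

If $q_1\ne q_3$, then $C_{j-1}=q_1$, and $q_2$ is unsatisfied. So $q_1=q_3$, which implies $C_{j-1}=q_5$. If $q_3\ne q_5$, then $q_4$ prefers $-q_5$ and is unsatisfied. If $q_5\ne q_7$, then $q_6$ prefers $q_5$ and is unsatisfied. Hence all of level $j$ equals $q_1=C_j$, and so do the lower levels.

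For (c), we prove the following statement by induction on $j$. Suppose that levels $0,\dots,j$ all equal $-C_j$ and that the higher spins are held fixed. Then exactly one spin in these levels is unsatisfied at each step until all equal $C_j$. Along the way, level $0$ changes $3^j$ times and $O_j$ changes only at the last step.

The case $j=0$ is immediate. For $j\ge1$, assume by symmetry that $C_j=1$. Consider the configuration of level $j$ in which exactly the first $i$ spins equal $1$. As $i$ goes from $0$ to $7$, the value of $C_{j-1}$ is
$$-1,\ 1,\ 1,\ -1,\ -1,\ 1,\ 1,\ 1.$$

If $i<7$ and all lower spins equal $C_{j-1}$, the rules show that $q_{i+1}$ is the only unsatisfied spin. If $i\in\{1,3,5\}$ and $O_{j-1}=-C_{j-1}$, no spin of level $j$ is unsatisfied.

Thus $q_1,\dots,q_7$ switch in order. After each of $q_1,q_3,q_5$ switches, level $j$ waits while the lower levels perform one full reversal, which ends with the change of $O_{j-1}$. There are three such reversals, and $q_7$ switches last. Taking $j=h$ proves (c). □
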